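# Fock Space Identification of Nonlinear Systems Outside the Fock Space, Based on Rough Random Probing Inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

Zyla and de Figueiredo identify a nonlinear system by interpolating its input-output pairs with the kernel $\exp((u,v)/\rho)$. They assume that the system belongs to a Fock space, and therefore has an everywhere convergent Volterra series. We show that this assumption can be dropped when the probing inputs are drawn independently from a "rough" law $\mu$. Such laws include Brownian motion, and every centered Gaussian or random-sign series whose variances are of order $k^{-a}$, $a>1$.

For each fixed $\rho$, almost every such probing sequence makes the unmodified interpolant converge in $\mu$-measure, simultaneously for all systems which are continuous $\mu$-almost everywhere and grow at most exponentially. In the same sense, arbitrary bounded measurement errors are amplified by at most a constant factor. For variances of order $k^{-a}$, the error quantiles on a Fock ball have the best order attainable by any deterministic choice of inputs and algorithm. Convergence of the causal solution under Brownian probing follows. In contrast, convergence fails for Gaussian probing with finitely many modes.

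## 1. Introduction

Let an unknown system be described by a map $V:E\to Y$ between real separable Hilbert spaces, and let $y_1,\dots,y_m$ be its measured responses to distinct probing inputs $u_1,\dots,u_m$. For a fixed $\rho>0$, the estimate of Zyla and de Figueiredo [1] is

$$
(I_my)(u)=\sum_{i=1}^m c_i\,e^{(u_i,u)/\rho},\qquad c=G^{-1}y,\qquad G_{ij}=e^{(u_i,u_j)/\rho}. \tag{1.1}
$$

They prove that it is a minimax estimate when $V$ lies in a ball of a Fock space. This hypothesis excludes relays, saturations, and every system whose Volterra series has a finite radius of convergence. Two questions remain.

**Problem 1.** Does (1.1) converge to $V$ when $V$ is not in the Fock space? Can one sequence of probing inputs serve for all continuous systems of moderate growth? ∥

**Problem 2.** When $V$ does lie in a Fock ball, and the measurements may be corrupted, which probing inputs give the smallest error? ∥

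(The sign ∥ closes statements and proofs.)

We draw the $u_i$ independently from a rough law $\mu$ (Definition 2.1), and judge the estimate on inputs from the same law. For a measurable map $U:E\to Y$ and a list $y\in Y^m$, put

$$
|U|_\delta=\min\{r\ge0:\mu(\|U\|>r)\le\delta\},\qquad 
\|y\|_{p,m}=\Big(\frac1m\sum_{i=1}^m\|y_i\|^p\Big)^{1/p}.
$$

Inside $I_m$ or $\|\cdot\|_{p,m}$, a map stands for its list of values at the $u_i$. Our main result is that, almost surely, for $p>2$, $0<\delta<1$ and all large $m$,

$$
|I_my-U|_\delta\le C\big(\|y-U\|_{p,m}+\varepsilon_m\|U\|_F\big) \tag{1.2}
$$

for **all** data $y$ and **all** $U$ in the Fock space. Here $\varepsilon_m\to0$ is explicit and $C$ does not depend on $m$. This settles Problem 1 for convergence in $\mu$-measure. For power-law spectra and small $\delta$, it also settles Problem 2 up to a constant factor in the error $|\cdot|_\delta$.

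Sections 2 and 3 contain the necessary developments. Section 4 proves (1.2), convergence and optimality, and shows that finitely many Gaussian modes do not suffice. Sections 5 and 6 treat the causal and noisy cases, and Section 7 gives examples.

Among earlier contributions, the classical model for our result is the Erdős–Turán theorem [2] on mean convergence of interpolation at the zeros of orthogonal polynomials. For general nodes in one dimension, interpolation with the Gaussian kernel, a renormalization of (1.1), exhibits the Runge phenomenon [3]. Narcowich, Ward and Wendland [4] obtain convergence outside the native space for Sobolev kernels and quasi-uniform nodes. We take from them the plan of pairing a norm bound for the interpolant with a sampling inequality.

The idea that high-frequency features act as a regularizer is due to [5], [6] and [7], in linear models or with dimension growing with $m$. The closest general bounds are those of Barzilai and Shamir [8]. They require uniform bounds on the features and involve the condition number of a tail Gram matrix. Their general lower bound for that matrix needs effective rank of order $m^2$, whereas (1.2) rests on reaching order $m$. Spectra and risk asymptotics for power-law Gaussian data appear in [9], [10], and instability under fast spectral decay is predicted in [11]. For targets inside a reproducing kernel space, [12] gives sharp general bounds in the stronger $L^2$ norm, using specially selected nodes and weighted least squares. We know of no earlier theorem giving convergence of (1.1), for a fixed kernel and a fixed infinite-dimensional input law, on all bounded continuous systems.

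## 2. Developments Pertaining to Fock Spaces and Rough Inputs

Let $F$ be the Hilbert space with reproducing kernel $K(u,v)=e^{(u,v)/\rho}$. Let $F(Y)=F\otimes Y$, with norm also written $\|\cdot\|_F$. When $Y$ is a Sobolev space, this is the real form of the operator space in [1]. The estimate $I_my$ is the element of $F(Y)$ of least norm with values $y_i$. On $F(Y)$, the map $I_m$ is an orthogonal projection.

**Definition 2.1.** A law $\mu$ is *rough* if it is the law of $u=\sum_{k\ge1}\sqrt{\rho\lambda_k}\,g_ke_k$, where $(e_k)$ is an orthonormal basis of $E$ and:

(i) the $g_k$ are independent copies of a symmetric variable $g$ with $\mathbf Eg^2=1$, $\mathbf P(g=0)=0$, and $\mathbf Ee^{\eta g^2}<\infty$ for some $\eta>0$;

(ii) the $\lambda_k$ are positive, nonincreasing and summable, and for some $s\in(0,1)$ and $c>0$,

$$
\lambda_{Mk}\ge cM^{-1/s}\lambda_k\quad(M,k\in\mathbb N),\qquad \sum_k\lambda_k^{2s}<\infty.\quad∥ \tag{2.1}
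$$

Roughness does not depend on $\rho$. If $\lambda_k\asymp k^{-a}$ with $a>1$, then (2.1) holds with $s=1/a$. Brownian motion has $a=2$.

Except in Section 4.4, $\mu$ is rough. Constants $C,c>0$ may change from line to line. They may depend on $\mu$, $\rho$ and the parameters fixed in a statement, but not on $m$, on the variable $x$ below, or on the data.

We regard $g_k$ as a linear function on $E$. The monomials $\phi_\alpha=\sqrt{\lambda^\alpha/\alpha!}\,g^\alpha$ form an orthonormal basis of $F$. For finite $S\subset\mathbb N$ write $\lambda^S=\prod_{k\in S}\lambda_k$, and similarly for other sequences. Define

$$
\theta_S=\min(1,x\lambda^S),\qquad N(x)=\sum_S\theta_S,\qquad W(u)=\sum_S\theta_S\,(g^S)^2 .
$$

The function $N$ is continuous and concave, and increases strictly from $0$ to $\infty$. For real $m>0$ define

$$
N(x_m)=m,\qquad \varepsilon_m=x_m^{-1/2}. \tag{2.2}
$$

Call a nonnegative sequence $\omega$ *$t$-regular* if $\omega_1=1$ and its average over every block $n<l\le2n$ lies in $[1/t,t]$. Put $N_\omega(x)=\sum_S\omega^S\min(1,x\lambda^S)$.

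**Lemma 2.1.** There is a $C$ such that, for every $t$-regular $\omega$, every $x\ge1$ and every $0<r\le1$,

$$
N_\omega(rx)\le Ct^2r^sN_\omega(x).\quad∥
$$

*Proof.* Let $n_j(z)=\sum_{l>j}\min(1,z\lambda_l)$, and let $n_j^\omega$ be the same sum with weights $\omega_l$. Take $M=\lfloor(c/r)^s\rfloor$, with $c$ from (2.1). If $M\ge1$, each index $k$ in $(M(l-1),Ml]$ satisfies $k\ge l$ and $\lambda_k\ge r\lambda_l$. Thus $n_j(z)\ge\max(M,1)\,n_j(rz)$, and so

$$
n_j(rz)\le Cr^sn_j(z)\qquad(z>0).
$$

The summands vary by a bounded factor on each block $(n,2n]$. Hence $n_j^\omega$ and $n_j$ agree within a factor $Ct$.

Separating the largest element of each nonempty set gives

$$
N_\omega(x)=\min(1,x)+\sum_S\omega^Sn^\omega_{\max S}(x\lambda^S),\qquad\max\emptyset=0.
$$

The sum obeys the required inequality term by term. For the first term, use $\min(1,rx)\le r^sx^s$ and $x^sn_0(1)\le Cn_0(x)\le CtN_\omega(x)$. ∥

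Taking $\omega\equiv1$, we obtain

$$
N(x)\ge cx^s\quad(x\ge1),\qquad x_n\le C(n/m)^{1/s}x_m\quad(n\ge m\ge N(1)). \tag{2.3}
$$

The mean of $W$ is $N(x)$. We need to know that $W$ is rarely much smaller.

**Lemma 2.2.** For every $q>0$, $\ \sup_{x\ge1}\mathbf E\,(N(x)/W)^q<\infty$. ∥

*Proof.* Let $\omega^{(k)}_l$ equal $1$ for $l\le k$ and $g_l^2$ for $l>k$. Put

$$
M_k=N_{\omega^{(k)}}(x)=\mathbf E[W\mid g_l,\ l>k].
$$

Then $M_0=W$. By reverse martingale convergence and the zero-one law, $M_k\to N(x)$ almost surely.

Let $b_k$ be the fraction of $M_k$ contributed by sets containing $k$. It depends only on the $g_l$ with $l>k$, and

$$
M_{k-1}=M_k\big(1+b_k(g_k^2-1)\big).
$$

With $\Lambda=\max(1,\lambda_1)$ we have $\theta_{S\cup\{k\}}\le\Lambda\theta_S$, so $b_k\le\Lambda/(1+\Lambda)<1$. For $b$ in this range, Taylor's formula gives $\mathbf E(1+b(g^2-1))^{-2q}\le e^{Ab^2}$, with $A$ independent of $b$. Integrating successively in $g_1,g_2,\dots$ and using Fatou's lemma,

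$$
\mathbf E\big[(N(x)/W)^{2q}e^{-A\sum b_k^2}\big]\le1 .
$$

By the Cauchy–Schwarz inequality, it suffices to bound $\mathbf Ee^{A\sum b_k^2}$.

If $\omega^{(k)}$ is $t$-regular, then $b_k\le Ct^2\lambda_k^s$. This is trivial for $\lambda_k>1$, and otherwise follows from $b_k\le N_{\omega^{(k)}}(\lambda_kx)/M_k$ and Lemma 2.1. Let $D$ be the last $k\ge1$ for which $\omega^{(k)}$ is not $t$-regular, with $D=0$ if there is none. By (2.1), $\sum b_k^2\le D+Ct^4$.

For $\omega^{(k)}$, only blocks with $n>k/2$ can violate regularity. By Chernoff's bound, each does so with probability at most $2\pi_t^n$, where

$$
\pi_t=\max\big(e^{-\eta t}\,\mathbf Ee^{\eta g^2},\ e\,\mathbf Ee^{-tg^2}\big)\longrightarrow0\qquad(t\to\infty).
$$

Thus $\mathbf P(D\ge d)\le C\pi_t^{d/2}$ for large $t$. Fix $t$ so large that $e^A\sqrt{\pi_t}<1$. ∥

Introduce the unit vector

$$
X(u)=W(u)^{-1/2}\big(\sqrt{\theta_S}\,g^S\big)_S\in\ell^2 .
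$$

**Lemma 2.3.** For $x\ge1$ and every unit vector $w$,

$$
\mathbf E(w,X)^2\le C/N(x),\qquad \mathbf E(w,X)^{32}\le C/N(x)^8.\quad∥
$$

*Proof.* Changing the sign of one $g_k$ shows that $\mathbf EX_SX_{S'}=0$ for $S\ne S'$. In the independent variables $g_k^2$, the function $(g^S)^2$ is increasing and $1/W$ is decreasing. Such functions are negatively correlated, by Harris's inequality. Hence $\mathbf EX_S^2\le\mathbf E(1/W)\le C/N(x)$, which gives the first bound.

Hypercontractivity [15, Ch. 10] provides a $\kappa$, depending only on the law of $g$, such that

$$
\Big\|\sum a_Sg^S\Big\|_{L^{64}}^2\le\sum\kappa^{|S|}a_S^2 .
$$

Let $f=\sqrt W\,(w,X)$. Since $\theta_S\le(x\lambda^S)^{s/2}$ and $\lambda_k\to0$, (2.3) gives

$$
\|f\|_{L^{64}}^2\le x^{s/2}\sup_S\prod_{k\in S}\kappa\lambda_k^{s/2}\le CN(x)^{1/2}.
$$

Therefore $\|f^2/W\|_{L^{16}}\le\|f\|_{L^{64}}^2\|1/W\|_{L^{32}}\le CN(x)^{-1/2}$. ∥

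So far only square-free monomials have been used. The others do not change the scale.

**Lemma 2.4.** For $x\ge1$ there is a set $\mathcal A_x$ of at most $CN(x)$ multi-indices such that, for every $\delta>0$,

$$
\mu\Big(\sum_{\alpha\notin\mathcal A_x}\phi_\alpha^2>C_\delta\frac{N(x)}x\Big)\le\delta.\quad∥
$$

*Proof.* Put $\nu_k=\min(\lambda_k,1/2)$. Write $\alpha=1_S+\beta$, where $S=\{k:\alpha_k=1\}$, so that no entry of $\beta$ equals $1$. Let $\mathcal A_x=\{\alpha:x\lambda^S\nu^\beta\ge1\}$. By Lemma 2.1 and (2.1),

$$
\#\mathcal A_x\le\sum_\beta N(\nu^\beta x)\le CN(x)\prod_k\Big(1+\sum_{j\ge2}\nu_k^{js}\Big)\le CN(x).
$$

For fixed $\beta$, the sum of $\lambda^S$ over the excluded sets is at most

$$
\frac{N(\nu^\beta x)}{\nu^\beta x}\le C(\nu^\beta)^{s-1}\frac{N(x)}x .
$$

Choose $A$ with $\mathbf Eg^{2j}\le A^jj!$ for all $j$. Choose $d$ so that $\lambda_k\le1/2$ and $A\lambda_k^s\le1/2$ for $k>d$. Finally choose $R$ so that the set $\{\max_{k\le d}g_k^2\le R\}$ has measure at least $1-\delta/2$. By independence, the integral of $\sum_{\alpha\notin\mathcal A_x}\phi_\alpha^2$ over this set is at most

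$$
C\frac{N(x)}x\prod_{k\le d}e^{R\lambda_k\nu_k^{s-1}}\prod_{k>d}\Big(1+\sum_{j\ge2}(A\lambda_k^s)^j\Big).
$$

Both products are finite. Apply Markov's inequality. ∥

## 3. Gram Matrices of Independent Unit Vectors

The usual bounds for heavy-tailed vectors [16] lose a factor $\log m$, which would destroy (1.2). We avoid this loss by the moving barrier method of [13], [14], using two potentials which control each other.

**Theorem 3.1.** There are absolute constants $c_0,C>0$ with the following property. Let $X_1,\dots,X_m$ be independent random unit vectors in a separable Hilbert space. Suppose that, for all $i$ and all unit vectors $w$,

$$
\mathbf E(w,X_i)^2\le c_0/m,\qquad \mathbf P\big((w,X_i)^2>m^{-1/4}\big)\le Am^{-4}.
$$

Then their Gram matrix satisfies $H\succeq\frac38I$, except with probability at most $C(1+A)m^{-2}$. ∥

*Proof.* Set $n=64$, $c_0=16^{-n-1}$, $\Delta=1/(8m)$ and $z_k=\frac12-k\Delta$. Define

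$$
T_kw=((w,X_i))_{i\le k},\qquad H_k=T_kT_k^*,\qquad h_k=T_{k-1}X_k,
$$

$$
R_k=(H_k-z_k)^{-1},\qquad \bar R_k=(H_{k-1}-z_k)^{-1}.
$$

Call step $0$ good. Call step $k$ good if step $k-1$ is good and $h_k^T\bar R_kh_k\le1/4$. At a good step, the Schur complement $v_k=1-z_k-h_k^T\bar R_kh_k$ is at least $1/4$. By induction $H_k\succ z_kI$, and

$$
R_k=(\bar R_k\oplus0)+q_kq_k^T/v_k,\qquad q_k=(-\bar R_kh_k,\,1). \tag{3.1}
$$

If step $k-1$ is good, comparison of eigenvalues also gives

$$
R_{k-1}^j\succeq\bar R_k^j+\Delta\bar R_k^{j+1}\qquad(j\ge1). \tag{3.2}
$$

Since $z_m=3/8$, it suffices to show that every step is good.

*First potential.* Put $\xi_k=h_k^T\bar R_k^{n+1}h_k$. At a good step, expand the trace of the $n$-th power of (3.1). Apart from $\operatorname{tr}\bar R_k^n$, there are fewer than $2^n$ terms, each of the form

$$
v_k^{-j}\prod_{i=1}^jq_k^T(\bar R_k\oplus0)^{l_i}q_k,\qquad\sum_i(l_i+1)=n .
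$$

Because $h_k^T\bar R_kh_k\le1$, Hölder's inequality gives $h_k^T\bar R_k^{l+2}h_k\le\xi_k^{(l+1)/n}$ for $0\le l<n$. The $i$-th factor is therefore at most $2(1+\xi_k)^{(l_i+1)/n}$, and

$$
\operatorname{tr}R_k^n\le\operatorname{tr}\bar R_k^n+16^n(1+\xi_k).
$$

Given $X_1,\dots,X_{k-1}$ with step $k-1$ good, the mean of $\xi_k$ is at most

$$
\frac{c_0}m\operatorname{tr}(H_{k-1}\bar R_k^{n+1})
=\frac{c_0}m\operatorname{tr}(\bar R_k^n+z_k\bar R_k^{n+1})
\le c_0+\frac{2c_0}m\operatorname{tr}\bar R_k^{n+1}.
$$

Let $Z_k=\operatorname{tr}R_k^n$ at good steps and $Z_k=0$ otherwise. Since $16^n\cdot2c_0/m=\Delta$, inequality (3.2) yields $\mathbf EZ_k\le\mathbf EZ_{k-1}+2\cdot16^n$. By Markov's inequality, $\max_kZ_k\le m^4$ except with probability $Cm^{-2}$. In that case

$$
\|R_k\|\le m^{1/16}\quad\text{at every good step.} \tag{3.3}
$$

*Second potential.* Fix a unit vector $w$ and put

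$$
\psi_k(w)=(T_kw)^TR_kT_kw,\qquad w_k=w-T_{k-1}^*\bar R_kT_{k-1}w .
$$

With $y=T_{k-1}w$, we have

$$
\|w_k\|^2=1-y^T\bar R_ky+z_k\,y^T\bar R_k^2y\le1+y^T\bar R_k^2y .
$$

Also $q_k^TT_kw=(w_k,X_k)$. At a good step, (3.1) and (3.2) thus give

$$
\psi_k(w)-\psi_{k-1}(w)\le\Delta+\big[4(w_k,X_k)^2-\Delta\|w_k\|^2\big]. \tag{3.4}
$$

Apart from $1$, the eigenvalues of the self-adjoint map $w\mapsto w_k$ are those of $-z_k\bar R_k$. Redefine $w_k=0$ unless step $k-1$ is good and $\|R_{k-1}\|\le m^{1/16}$. Then $\|w_k\|\le m^{1/16}$ always, and $w_k$ depends only on $w,X_1,\dots,X_{k-1}$.

The variable $\zeta_k=\min((w_k,X_k)^2,m^{-1/8})$ equals $(w_k,X_k)^2$ except with probability $Am^{-4}$. Put $\vartheta=m^{1/8}/4$. Then

$$
\mathbf E[e^{4\vartheta\zeta_k}\mid X_1,\dots,X_{k-1}]\le1+8\vartheta c_0\|w_k\|^2/m\le e^{\vartheta\Delta\|w_k\|^2}.
$$

Consequently, for fixed $j\le m$, the sum over $k<j$ of the brackets in (3.4) is at most $1/8$, except with probability $Am^{-3}+e^{-\vartheta/8}$. By independence we may take $w=X_j$.

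Outside an event of probability $C(1+A)m^{-2}$, this bound holds for every $j$, and (3.3) holds too. If step $j-1$ is then good, summing (3.4) gives

$$
h_j^T\bar R_jh_j\le\psi_{j-1}(X_j)\le m\Delta+\tfrac18=\tfrac14 .
$$

Thus step $j$ is good, and the induction is complete. ∥

## 4. Nonparametric Identification in the Noiseless Case: Noncausal Solution

From now on the $u_i$ are independent with law $\mu$. They are almost surely distinct, so (1.1) is defined.

### 4.1. Geometrical Considerations

The next lemma bounds the norm needed to interpolate arbitrary data. The one after it bounds the size of a function with that norm. The same scale $\varepsilon_m$ occurs in both.

**Lemma 4.1.** Let $p>2$. For large $m$, except with probability $Cm^{-2}$,

$$
\varepsilon_m\|I_my\|_F\le C\|y\|_{p,m}\qquad\text{for all }y\in Y^m.\quad∥
$$

*Proof.* Take $x=x_{Lm}$ with $L$ a large constant. By Lemma 2.3, the vectors $X(u_i)$ satisfy the hypotheses of Theorem 3.1. Let $H$ be their Gram matrix and $D=\operatorname{diag}(W(u_i))$. Since $\theta_S\le x\lambda^S$, outside the exceptional event we have

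$$
G\succeq x^{-1}D^{1/2}HD^{1/2}\succeq\frac3{8x}D .
$$

With $q=p/(p-2)$, Hölder's inequality gives

$$
\|I_my\|_F^2=\sum_{i,j}(G^{-1})_{ij}(y_i,y_j)\le3x\sum_i\frac{\|y_i\|^2}{W(u_i)}
\le\frac{3x}L\|y\|_{p,m}^2\Big(\frac1m\sum_i\Big(\frac{N(x)}{W(u_i)}\Big)^q\Big)^{1/q}.
$$

By Lemma 2.2, the independent terms of the last average have bounded fourth moments. The average therefore exceeds its bounded mean by more than $1$ with probability at most $Cm^{-2}$. Finally, $x\le Cx_m$ by (2.3). ∥

**Lemma 4.2.** Let $0<\delta<1$. For large $m$, except with probability $2e^{-cm}$,

$$
|U|_\delta\le C\big(\|U\|_{2,m}+\varepsilon_m\|U\|_F\big)\qquad\text{for all }U\in F(Y).\quad∥
$$

*Proof.* First let $Y=\mathbb R$. We use the double sample argument of [17]. Fix a small $b>0$, and apply Lemma 2.4 with $x=x_{bm}$. By (2.3), we obtain at most $Cbm$ multi-indices and a set $B$, with $\mu(B)\ge1-\delta/2$, on which

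$$
\sum_{\alpha\notin\mathcal A_x}\phi_\alpha^2\le Rm\varepsilon_m^2,\qquad R=R(b,\delta).
$$

Choose $L$ with $(1+2R/b)/L^2\le\delta/16$. Call $f\in F$ bad if

$$
\|f\|_{2,m}<1,\qquad\varepsilon_m\|f\|_F<1,\qquad\mu(B\cap\{|f|>4L\})>\delta/2 .
$$

By homogeneity, it suffices to exclude bad functions. They form an open subset of the separable space $F$, so their existence is a measurable event.

Draw further independent inputs $u_{m+1},\dots,u_{2m}$. If a bad $f$ exists and $m$ is large, then with conditional probability at least $1/2$, at least $\delta m/4$ of the new inputs lie in $B\cap\{|f|>4L\}$.

Consider the map $f\mapsto\mathbf f=(1_B(u_i)f(u_i))_{i\le2m}$. It is the sum of a map of rank at most $Cbm$ and a map of squared Hilbert–Schmidt norm at most $2Rm^2\varepsilon_m^2$. Separate the $\lceil bm\rceil$ largest singular values of the latter. This gives a subspace $Z\subset\mathbb R^{2m}$ of dimension at most $C'bm$, with $C'$ independent of $b$. Whenever $\varepsilon_m\|f\|_F<1$, some $z\in Z$ satisfies $\|\mathbf f-z\|^2\le2Rm/b$.

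For our bad $f$, the set $J(z)=\{i:|z_i|>2L\}$ contains at most $\delta m/16$ old indices and at least $3\delta m/16$ new ones. Its new indices thus outnumber its old ones by at least $\delta m/8$.

The sets $J(z)$, $z\in Z$, are determined by the signs of $4m$ affine functions on $Z$. By Sauer's lemma there are at most $(4em/d)^d$ of them, where $d=C'bm+1$. For $b$ small and $m$ large, this is at most $e^{\delta^2m/256}$.

Now interchange each pair $u_i,u_{m+i}$ independently with probability $1/2$. This preserves the joint law. By Hoeffding's inequality, a fixed set acquires the stated imbalance with probability at most $e^{-\delta^2m/128}$. Hence a bad function exists with probability at most $2e^{-\delta^2m/256}$.

For general $Y$, put $[U]^2=\|U\|_{2,m}^2+\varepsilon_m^2\|U\|_F^2$, and suppose $|f|_{\delta/3}\le C[f]$ for all scalar $f$. Let $U_j$ be the coordinates of $U$ in an orthonormal basis of $Y$. Set $f=\sum\xi_jU_j$, with independent standard normal $\xi_j$. Then $[f]\le2[U]$ with probability at least $3/4$. If $\|U(u)\|>4C[U]$, then $|f(u)|>2C[U]$ with probability greater than $0.6$. At such a $u$, we therefore have $|f(u)|>C[f]$ with probability greater than $1/3$. Fubini's theorem gives $|U|_\delta\le4C[U]$. ∥

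### 4.2. Error Bound and Convergence

**Theorem 4.1.** Let $\mu$ be rough and $\rho>0$. Almost every probing sequence has the following property. For every $p>2$ and $0<\delta<1$ there is an $m_0$ such that

$$
|I_my-U|_\delta\le C\big(\|y-U\|_{p,m}+\varepsilon_m\|U\|_F\big) \tag{4.1}
$$

for all $m\ge m_0$, all $y\in Y^m$ and all $U\in F(Y)$. The constant $C$ depends only on $\mu,\rho,p,\delta$. ∥

*Proof.* By the Borel–Cantelli lemma, the inequalities of Lemmas 4.1 and 4.2 almost surely hold for all large $m$. By monotonicity, rational $p$ and $\delta$ suffice. The function

$$
I_my-U=I_m(y-U)+(I_mU-U)
$$

takes the values $y_i-U(u_i)$. By Lemma 4.1, its norm is at most $C\varepsilon_m^{-1}\|y-U\|_{p,m}+\|U\|_F$. Apply Lemma 4.2 to it. ∥

We can now answer Problem 1. Let $\mathcal C_\mu$ be the class of measurable maps $V:E\to Y$ which are continuous at $\mu$-almost every point and satisfy $\|V(u)\|\le Ae^{A\|u\|}$ for some $A=A(V)$.

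**Theorem 4.2.** Let $\mu$ be rough and $\rho>0$.

(a) For almost every probing sequence, $I_mV\to V$ in $\mu$-measure simultaneously for all $V\in\mathcal C_\mu$.

(b) If $V$ is any fixed measurable map with $\int\|V\|^p\,d\mu<\infty$ for some $p>2$, then almost surely $I_mV\to V$ in $\mu$-measure. ∥

*Proof.* Polynomials in finitely many $g_k$, with coefficients in $Y$, belong to $F(Y)$. They are dense in $L^p(\mu;Y)$, because $g$ has exponential moments. Suppose that such a polynomial $U$ satisfies

$$
\|V-U\|_{p,m}\to\|V-U\|_{L^p(\mu)}. \tag{4.2}
$$

Then (4.1), $\varepsilon_m\to0$ and Markov's inequality give

$$
\limsup_m|I_mV-V|_{2\delta}\le(C+\delta^{-1/p})\|V-U\|_{L^p(\mu)} .
$$

It is thus enough to verify (4.2) for a dense set of polynomials.

For (b), apply the strong law of large numbers to a countable dense set.

For (a), note that almost surely the empirical measures converge weakly to $\mu$, and $m^{-1}\sum_ie^{n\|u_i\|}$ is bounded in $m$ for each integer $n$. On this one event, the continuous mapping theorem and uniform integrability give (4.2) for all $V\in\mathcal C_\mu$ and all polynomials $U$. ∥

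### 4.3. Optimality on the Fock Ball

**Lemma 4.3.** If $\lambda_k\asymp k^{-a}$ with $a>1$, and $s=1/a$, then

$$
N(Lx)\le CL^se^{C\sqrt{\log L}}N(x)\qquad(L,x\ge1).\quad∥
$$

*Proof.* Keep $\nu_k=\min(\lambda_k,1/2)$, and put

$$
\Psi(x)=\#\{\alpha:x\nu^\alpha\ge1\},\qquad \chi(z)=\sum_{k,j\ge1:\ z\nu_k^j\ge1}\log(1/\nu_k).
$$

Each $k$ with $z\nu_k\ge1$ contributes between $\frac12\log z$ and $\log z$ to $\chi(z)$. Hence $1+\log z+\chi(z)\asymp z^s(1+\log z)$ for $z\ge1$.

As in Chebyshev's identity for primes, the sums of $\log(1/\nu^\alpha)$ and of $\chi(x\nu^\alpha)$ over $\{\alpha:x\nu^\alpha\ge1\}$ are equal. To see this, lower $\alpha_k$ by $j$ for each $1\le j\le\alpha_k$. It follows that

$$
(1+\log x)\Psi(x)=\sum_{x\nu^\alpha\ge1}\big[1+\log(x\nu^\alpha)+\chi(x\nu^\alpha)\big]\asymp x^sB(\log x). \tag{4.3}
$$

Here $B(y)=\int_{[0,y]}(1+y-z)\,d\sigma(z)$, and $\sigma$ places mass $(\nu^\alpha)^s$ at $\log(1/\nu^\alpha)$ for each $\alpha$.

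By (4.3), $\sigma((z-1,z])\le CB(z)/(1+z)$. Splitting $[0,y]$ at $y-\sqrt y$ therefore gives $\sigma([0,y])\le CB(y)/\sqrt y$ for large $y$. Consequently

$$
B(y)-B(y-1)\le2\sigma([0,y])\le CB(y)/\sqrt y .
$$

Since $B$ is increasing and $B\ge1$, iteration gives $B(y+h)\le Ce^{C\sqrt h}B(y)$ for all $y,h\ge0$. By (4.3), the lemma holds with $\Psi$ in place of $N$.

Finally $\Psi(x)\le\#\mathcal A_x\le CN(x)$. Conversely, since $s<1$,

$$
N(x)\le C\sum_\alpha\min(1,x\nu^\alpha)=C\int_1^\infty\Psi(Lx)\frac{dL}{L^2}\le C\Psi(x).\quad∥
$$

**Theorem 4.3.** Let $\mu$ be rough with $\lambda_k\asymp k^{-a}$, $a>1$. Then, for large $m$,

$$
cm^{-a/2}\le\varepsilon_m\le Cm^{-a/2}e^{C\sqrt{\log m}}. \tag{4.4}
$$

Almost surely, for each $\delta$ and all large $m$,

$$
\sup_{\|V\|_F\le\gamma}|I_mV-V|_\delta\le C_\delta\gamma\varepsilon_m .
$$

Conversely, let $Y\ne0$. There is a $\delta_0>0$ such that, for large $m$, every deterministic procedure which applies $m$ inputs, possibly adaptively, and returns a measurable estimate $\tilde V$ satisfies

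$$
\sup_{\|V\|_F\le\gamma}|\tilde V-V|_{\delta_0}\ge c\gamma\varepsilon_m.\quad∥
$$

*Proof.* Inequality (4.4) follows from (2.3) and Lemma 4.3. The upper bound is (4.1) with $U=V$.

For the lower bound we may take $Y=\mathbb R$. Let $\Psi_0(x)=\#\{S:x\lambda^S\ge1\}$, so that $\Psi_0\le N$. By Lemma 4.3, for a large constant $L_0$ and all $x\ge1$,

$$
N(x)=\int_1^\infty\Psi_0(Lx)\frac{dL}{L^2}\le\Psi_0(L_0x)+\tfrac12N(x).
$$

Take $x=L_0x_{4m}$. Then $\Psi_0(x)\ge2m$, and $N(x)\le4L_0m$ by concavity.

Run the procedure on the zero system. The span of $\{g^S:x\lambda^S\ge1\}$ contains $L^2(\mu)$-orthonormal functions $f_1,\dots,f_m$ which vanish at all the inputs selected. Bessel's inequality gives $\sum f_j^2\le W$. Moreover, by Lemma 2.1 and (2.1),

$$
\mathbf EW^2=\sum_T(\mathbf Eg^4-1)^{|T|}\Big(\sum_{S\supset T}\theta_S\Big)^2
\le CN(x)^2\prod_k\big(1+\lambda_k^{2s}\,\mathbf Eg^4\big)\le Cm^2 .
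$$

With independent random signs, $f=m^{-1/2}\sum\pm f_j$ therefore has second moment $1$ and bounded fourth moment. By the Paley–Zygmund inequality, some choice of signs gives $\mu(|f|\ge1/2)\ge c$. Also $\|f\|_F^2\le x\le Cx_m$.

The two systems $\pm\gamma x^{-1/2}f$ lie in the ball and produce the same data. For one of them, the error is at least $\gamma x^{-1/2}/2$ on a set of measure at least $c/2$. ∥

### 4.4. The Case of Finitely Many Modes

**Theorem 4.4.** Let $\mu$ be a nondegenerate centered Gaussian law on a subspace of finite dimension $d\ge1$, and let $\rho>0$. There is a bounded continuous scalar $V$ for which $(I_mV)(u)$, with an independent $u\sim\mu$, is unbounded in probability. In particular, the conclusions of Theorem 4.2 fail. ∥

*Proof.* We may work in $\mathbb R^d$, with independent coordinates and $\rho=1$. Let $p_k$ be the squared distance from $K(u_k,\cdot)$ to the span of its predecessors. Let $\tau_1\ge\dots\ge\tau_m$ be the eigenvalues of $G$. Then $\prod p_k=\prod\tau_k$.

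Let $n_k$ be the least integer $n\ge0$ with $\binom{n+d}d\ge k$, and put $\ell_k=\log n_k!$. Then $n_m\asymp m^{1/d}$, $\ell_m\asymp n_m\log m$, and $\ell_k/\ell_m-(k/m)^{1/d}\to0$ uniformly for $k\le m$.

Choose a polynomial $f$ of degree at most $n_k$ which vanishes at $u_1,\dots,u_{k-1}$ and whose largest coefficient has modulus $1$. Then

$$
p_k\ge f(u_k)^2/\|f\|_F^2,\qquad\|f\|_F^2\le(n_k+1)^dn_k! .
$$

In one variable, the coefficients of $A\prod_{j\le n}(t-z_j)$ are bounded by $2^n|A|\prod\max(1,|z_j|)$. For Gaussian $t$, the mean of $\log_+(\max(1,|z|)/|t-z|)$ is bounded uniformly in $z\in\mathbb C$. Using these facts one coordinate at a time gives $\mathbf E\log_+(1/|f(u_k)|)\le Cn_k$. Hence

$$
\mathbf E\big(\log(1/p_k)-\ell_k\big)_+\le Cn_m=o(\ell_m).
$$

On the other hand, with probability tending to one, all $\|u_i\|^2\le R=C\log m$. The terms of degree below $n_k$ contribute rank less than $k$ to $G$, so $\tau_k\le mR^{n_k}e^R/n_k!$. Thus $\log(1/\tau_k)\ge\ell_k-o(\ell_m)$ uniformly in $k$.

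Since $\prod p_k=\prod\tau_k$, these two one-sided estimates imply

$$
\frac1{m\ell_m}\sum_{k\le m}\Big(|\log(1/p_k)-\ell_k|+|\log(1/\tau_k)-\ell_k|\Big)\to0\quad\text{in probability.}
$$

Fix a small $b>0$ and put $r=e^{-(1-b)\ell_m}$. Let $\Pi$ be the spectral projection of $G$ for $(0,2r]$. By the last display and exchangeability,

$$
\mathbf E\,\Pi_{mm}=\mathbf E\operatorname{tr}\Pi/m\le db+o(1).
$$

Also $\mathbf P(p_m>r)\le\mathbf P(p_k>r)$ for $k\le m$. Averaging over $k\ge(1-b/2)m$ shows that $\mathbf P(p_m>r)\to0$.

Write $(I_{m-1}y)(u_m)=\sum h_iy_i$ and $\Gamma=\sum h_i^2$. The last column of $G^{-1}$ is $(-h,1)/p_m$. When $p_m\le r$, the Cauchy–Schwarz inequality gives

$$
\frac1{2p_m}\le(G^{-1}\Pi)_{mm}\le\frac{\sqrt{(1+\Gamma)\Pi_{mm}}}{p_m}.
$$

Therefore $\limsup\mathbf E(1+\Gamma)^{-1}\le4db$. As $b$ is arbitrary, $\Gamma\to\infty$ in probability.

Suppose the theorem false. By the Banach–Steinhaus theorem for maps into $L^0$, there is an $M$ such that

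$$
\mathbf P\Big(\Big|\sum h_iV(u_i)\Big|>M\Big)\le\frac1{20}
$$

for all $m$ and all continuous $V$ with $|V|\le1$. Take $V(u)=\cos(\omega u^{(1)})$, where $u^{(1)}$ is the first coordinate. Average over $0\le\omega\le T$ and let $T\to\infty$. The $u_i^{(1)}$ are almost surely rationally independent. By the Kronecker–Weyl theorem, the same bound then holds for $\sum h_i\cos\varphi_i$ with independent uniform phases.

By the Paley–Zygmund inequality, the modulus of this sum exceeds $\sqrt\Gamma/2$ with conditional probability at least $1/12$ when $\Gamma>0$. This contradicts $\Gamma\to\infty$. ∥

## 5. Causal Solution

Let $E=L^2(0,1)$, and let the scalar output $V_t(u)$ depend only on the restriction of $u$ to $(0,t)$. The causal estimate of [1] is

$$
\hat V_t(u)=\sum_{i=1}^mc_i(t)\exp\Big(\frac1\rho\int_0^tu_iu\Big),\qquad c(t)=\tilde G(t)^{-1}y(t), \tag{5.1}
$$

where $\tilde G(t)$ is the matrix $G$ formed from the restricted inputs. Since $\tilde G(0)$ is singular, [1] imposes admissibility conditions on the data or weakens causality. Neither step is needed for convergence.

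**Theorem 5.1.** Suppose that the probing law, restricted to $(0,t)$, is rough for every $0<t\le1$. Let $V$ be causal and jointly measurable in $(t,u)$. Suppose that, for some $p>2$, $V_t\in L^p(\mu)$ for almost every $t$. Then almost surely $\hat V\to V$ in measure with respect to $dt\times\mu$.

If moreover $|V_t(u)|\le M$, the estimate clipped to $[-M,M]$ converges almost surely in $L^2(dt\times\mu)$. ∥

*Proof.* For fixed $t$, (5.1) is (1.1) on $L^2(0,t)$. By Theorem 4.2(b), for almost every $t$,

$$
\int\min(1,|\hat V_t-V_t|)\,d\mu\to0\quad\text{almost surely.}
$$

Fubini's theorem and bounded convergence give both assertions. ∥

**Remark.** Brownian motion satisfies the hypothesis, since its covariance eigenvalues on $(0,t)$ are $t^2/((k-\frac12)\pi)^2$. ∥

## 6. Identification in the Noisy Case

Let $y_i=V(u_i)+v_i$ with $\|v_i\|\le q$. The errors are otherwise arbitrary, and may depend on $V$, on $m$, and on all the probing inputs. This includes the orthogonal errors of [1] when their norms are bounded. The following answers Problem 2.

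**Theorem 6.1.** Let $\mu$ be rough and $\rho>0$. For almost every probing sequence and every $0<\delta<1$:

(a) $\limsup_m\sup_v|I_my-V|_\delta\le Cq$ for all $V\in\mathcal C_\mu$;

(b) for all large $m$, $|I_my-V|_\delta\le C(\gamma\varepsilon_m+q)$ for all $\|V\|_F\le\gamma$ and all such errors.

If $\lambda_k\asymp k^{-a}$ with $a>1$, $Y\neq0$, $q\le\gamma$ and $\delta$ is sufficiently small, no deterministic procedure improves the worst-case bound (b) by more than a constant factor. ∥

*Proof.* We have $\|y-U\|_{p,m}\le\|V-U\|_{p,m}+q$. Inserting this in the proof of Theorem 4.2 gives (a). Taking $U=V$ in (4.1) gives (b).

Theorem 4.3 supplies the lower bound $c\gamma\varepsilon_m$. Two opposite constant systems of norm $q$ lie in the ball, and the errors can cancel the output of either. This supplies the lower bound $q$ for $\delta<1/2$. ∥

## 7. Examples

The simulation in [1] uses $\dot y=-y+uy$ and $y(0)=1$, with $\rho=1$ and first probing input $u_1\equiv1$. Here

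$$
V_t(u)=e^{-t}\exp\int_0^tu_1u .
$$

This is a single term of (5.1), so exact data reproduce the system identically. The agreement observed there therefore gives no information about Problem 1.

Consider instead the relay system $\dot y=-y+\operatorname{sgn}u$, $y(0)=0$, for which

$$
V_t(u)=\int_0^te^{r-t}\operatorname{sgn}u(r)\,dr .
$$

It is discontinuous at $u=0$, so it belongs to no Fock space. As a map into $L^2(0,1)$, it is bounded, and continuous at every input which is nonzero almost everywhere. It thus belongs to $\mathcal C_\mu$ for Brownian probing, and Theorems 4.2, 5.1 and 6.1(a) apply to it for every $\rho$.

## 8. Conclusion

Under rough random probing, the algorithm of [1] needs neither a Volterra series nor any tuning of $\rho$ in order to converge. Almost every probing sequence serves the whole class $\mathcal C_\mu$ and tolerates arbitrary bounded errors. For power-law spectra, it is also optimal in order on the Fock ball.

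These statements concern $\mu$-typical inputs, and the constants obtained are large. We have not settled infinite spectra which decay faster than every power, such as that of band-limited noise.
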